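\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{pro}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{emp}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}

\title{Ordering, uniqueness, and efficiency of thresholds in an observable infinite-server queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Motivated by crowded facilities with irregular demand, we study an observable infinite-server queue in which a customer who joins $k$ others receives a reward and bears a nondecreasing, unbounded cost $c(k)$. For Poisson arrivals at a known rate and polynomial costs with nonnegative coefficients, Su and Li proved that the revenue-maximizing, socially optimal and individual thresholds satisfy $n_m\le n_s\le n_e$. We show that this ordering holds for all rewards and all inputs having long-run rates if and only if $c$ is convex. Our other results assume i.i.d.\ sojourn times independent of the arrivals. If $kc(k-1)$ is convex, and either the sojourn times are exponential or the arrivals are Poisson with a random rate, an explicit threshold that does not depend on the input lies between $n_m$ and $n_s$. We also settle the random-rate case left open by Su and Li. Welfare is single-peaked for all rewards and rate distributions exactly when $kc(k-1)$ is convex, and revenue exactly when $c$ is convex. Finally, for convex costs the revenue-maximizing toll retains at least the fraction $(5+2\sqrt3)/13\approx0.651$ of the welfare of the best threshold, and this constant is sharp over all arrival processes.
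\end{abstract}

\section{Introduction}

Parks, resorts and exhibitions serve all their visitors at once, so they are naturally described by infinite-server queues. Nobody waits in such a system, but a visit is worth less when the place is crowded. If the occupancy is announced, visitors use it to decide whether to enter, and an entrance fee determines the occupancy at which they stop doing so.

The economic study of such decisions began with Naor \cite{Naor}. For the observable $M/M/1$ queue, he showed that the thresholds chosen by a monopolist, a social planner and the customers satisfy
\begin{equation}\label{naor}
n_m\le n_s\le n_e .
\end{equation}
Knudsen \cite{Knudsen} treated several servers and nonlinear costs, and Yechiali \cite{Yechiali} studied joining rules under renewal arrivals; see Hassin and Haviv \cite{HH} for a survey. Hassin and Snitkovsky \cite{HS} gave general sufficient conditions for \eqref{naor}, together with examples in which it fails. Chen and Hasenbein \cite{CH} studied Naor's model with a random arrival rate.

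Su and Li \cite{SL} introduced the infinite-server model considered here. They assume Poisson arrivals at a known rate and a polynomial cost with nonnegative coefficients. Their Theorems 2--4 show that welfare and revenue are single-peaked in the threshold, that $n_s$ decreases and $n_m$ increases with the load, and that \eqref{naor} holds. However, demand for a park varies with the weather, and visitors often come in groups. Su and Li propose both extensions. For an uncertain rate, they report numerical evidence for the required monotonicity properties and leave their proof open.

This paper makes three contributions. First, we extend and sharpen \eqref{naor}. Convexity of the cost is necessary and sufficient for it to hold for all rewards and inputs. For exponential sojourn times or mixed Poisson arrivals, a weaker condition, which admits strictly concave costs, gives $n_m\le n_*\le n_s\le n_e$ with $n_*$ independent of the input. Second, we prove the random-rate versions of the theorems of \cite{SL} and determine exactly which costs make each objective single-peaked for all rewards and rate distributions. The key step is a total positivity property of Erlang's formula. Single-peakedness is also proved for batch renewal arrivals with exponential sojourn times. Third, for convex costs and i.i.d.\ sojourn times, we find the largest fraction of welfare that can be lost by using $n_m$ instead of $n_s$.

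Several ideas come from earlier work. The sufficiency of convexity combines the classical ordered-entry construction with a comparison of customers' surplus under consecutive thresholds, in the manner of \cite{HS}. Concavity of the throughput is due to Wolff and Wang \cite{WW}, and the property of the hazard rate order that we use is due to Cap\'era\`a \cite{Cap}. We include short proofs of both. The welfare estimate adapts the tangent-line bound on the deadweight loss of a monopoly with concave demand; see Anderson and Renault \cite{AR}.

Section 2 sets up the model. Sections 3 and 4 state the results on thresholds and on welfare loss, and Section 5 illustrates them. Section 6 contains the proofs, and Section 7 lists some remaining questions.

\section{Formulation and Preliminaries}

An \emph{input} is a random sequence of arrival epochs $0\le t_1\le t_2\le\cdots$, with $t_i\to\infty$, together with positive sojourn times. Their joint law is arbitrary. The system starts empty. Simultaneous arrivals decide one at a time, after any departures at the same epoch.

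A customer who joins $k$ others obtains $R-c(k)$, and one who balks obtains $0$. Throughout, $R>0$, and $c$ is nondecreasing and unbounded with $c(0)=0$. For $k\ge1$ put
\[
u_k=R-c(k-1),\qquad d_k=c(k)-c(k-1),\qquad m_k=c(k-1)+(k-1)d_{k-1},
\]
where $d_0=0$. The numbers $m_k$ are the increments of $kc(k-1)$. Thus $g_k=ku_k$, with $g_0=0$, satisfies $g_k-g_{k-1}=R-m_k$. We often use the condition
\begin{equation}\label{C}
kc(k-1)\text{ is convex, that is, } 0=m_1\le m_2\le m_3\le\cdots. \tag{C}
\end{equation}
Every convex cost satisfies \eqref{C}. So do the strictly concave costs $\log(1+k)$ and $(1+k)^\alpha-1$ with $0<\alpha<1$.

Under threshold $n$, a customer joins if and only if fewer than $n$ others are present. For $0\le k<n$ let
\[
a_n(k)=\lim_{T\to\infty}\frac1T\,\E\,\#\{i:\ t_i\le T,\ \text{customer $i$ finds $k$ others under threshold $n$}\}.
\]
We only consider inputs for which these long-run rates exist and are finite, with $a_1(0)>0$. The throughput, the social welfare and the revenue are
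\[
\lambda_n=\sum_{k=1}^{n}a_n(k-1),\qquad S(n)=\sum_{k=1}^{n}a_n(k-1)u_k,\qquad M(n)=\lambda_nu_n .
\]
Here $u_n$ is the largest toll accepted by a customer who finds $n-1$ others. Clearly $S(n)\ge M(n)$. We set $\lambda_0=S(0)=M(0)=0$ and $\xi_n=\lambda_n-\lambda_{n-1}$, so that
\begin{equation}\label{dM}
M(n)-M(n-1)=\xi_nu_n-\lambda_{n-1}d_{n-1}.
\end{equation}

We distinguish four classes of inputs.
\begin{itemize}
\item[$\cG$:] The sojourn times are i.i.d.\ with finite mean $1/\mu$ and independent of the arrivals. The arrival process is arbitrary.
\item[$\cE$:] The input is in $\cG$ and the sojourn times are exponential.
\item[$\cB$:] The input is in $\cE$ and batches arrive according to a renewal process whose interarrival times are positive with finite mean. The batch sizes are i.i.d.\ positive integers, independent of the epochs.
\item[$\cP$:] The input is in $\cG$ and, given a random variable $\Lambda>0$ with finite mean, the arrivals are Poisson with rate $\Lambda$. The threshold is fixed before $\Lambda$ is realized.
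\end{itemize}
The model of \cite{SL} is $\cP$ with $\Lambda$ constant. In $\cP$ we write $\rho=\Lambda/\mu$ and use the functions
\[
f_n(\rho)=\sum_{k=0}^n\frac{\rho^k}{k!},\qquad \ell_n=\frac{\rho f_{n-1}}{f_n},\qquad x_n=\ell_n-\ell_{n-1},\qquad
\theta_n=\frac{\sum_{k=1}^nm_kf_{k-1}}{\sum_{k=1}^nf_{k-1}},
\]
with $\ell_0=0$. By Erlang's formula \cite{Sev}, the $M/G/n/n$ queue with load $\rho$ spends the fraction $\rho^k/(k!f_n)$ of the time in state $k\le n$. Its mean occupancy is $\ell_n$.

Let $\Lambda$ and $\Lambda'$ have survival functions $H$ and $\widetilde H$. The \emph{hazard rate order} $\Lambda\le_{hr}\Lambda'$ means that
\begin{equation}\label{hr}
H(t)\widetilde H(s)\le H(s)\widetilde H(t)\qquad(0\le s\le t).
\end{equation}
For constants this is the ordinary order. When two rates are compared, $R$, $c$ and $\mu$ are held fixed, and primes mark the quantities belonging to $\Lambda'$.

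Finally, a function $F$ on the positive integers is \emph{single-peaked} at $N$ if
\[
F(1)<\dots<F(N-1)\le F(N)>F(N+1)>F(N+2)>\cdots.
\]
Its maximizer is then unique, apart from a possible tie between $N-1$ and $N$.

\section{The Observable Model}

\subsection{Individual Equilibrium}

A customer's payoff is determined by the occupancy on arrival. With ties resolved in favour of joining, customers who pay no toll therefore use the threshold $n_e=\min\{n:c(n)>R\}$. No larger threshold is useful.

\begin{thm}\label{T1}
For every input and every $n>n_e$, we have $M(n)<M(n_e)$ and $S(n)\le S(n_e)$. The second inequality is strict unless $\lambda_n=\lambda_{n_e}$.
\end{thm}

Accordingly, $n_s$ and $n_m$ denote the largest maximizers of $S$ and $M$ in $\{1,\dots,n_e\}$. By Theorem \ref{T1}, they are optimal among all thresholds.

\subsection{Social Optimality}

An average of single-peaked functions need not be single-peaked, so the case of a random rate does not follow from that of a known rate.

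\begin{thm}\label{T2}
\begin{description}
\item[(a)] Assume \eqref{C}, and let the input be in $\cP$ or $\cB$. Then $\xi_n>0$ for all $n$, and $S$ is single-peaked at
\[
n_s=\max\{n:\Theta_n\le R\}.
\]
Here $\Theta_n$ is nondecreasing in $n$. It equals $\E[x_n(\rho)\theta_n(\rho)]/\E[x_n(\rho)]$ in $\cP$, and it is given by \eqref{index} in $\cB$.
\item[(b)] Assume \eqref{C}. In $\cP$, if $\Lambda\le_{hr}\Lambda'$, then $n_s'\le n_s$.
\item[(c)] If \eqref{C} fails, there are a reward and a constant Poisson rate for which $S(k-1)>S(k)<S(k+1)$ for some $1<k<n_e$.
\end{description}
\end{thm}

\begin{rmk}
Even for a linear cost, part (b) is false for the usual stochastic order, and part (a) does not extend to all of $\cE$. See Examples \ref{ex2} and \ref{ex3}.
\end{rmk}

\subsection{The System's Revenue}

For revenue, the exact condition is convexity of $c$ itself.

\begin{thm}\label{T3}
\begin{description}
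\item[(a)] Let $c$ be convex, and let the input be in $\cG$ with $\xi_n>0$ for all $n$, as it is in $\cP$ and $\cB$. Then $M$ is single-peaked at
\[
n_m=\max\{n:U_n\le R\},\qquad U_n=c(n-1)+d_{n-1}\lambda_{n-1}/\xi_n .
\]
\item[(b)] In $\cP$, if $\Lambda\le_{hr}\Lambda'$, then $n_m\le n_m'$. No convexity assumption is needed.
\item[(c)] If $c$ is not convex, there are a reward and an input in $\cP$, with $\Lambda$ taking two values, for which $M(j-1)>M(j)<M(j+1)$ for some $1<j<n_e$.
\end{description}
\end{thm}

We can now compare the thresholds. Under \eqref{C}, define
\[
n_*=\max\{k:m_k\le R\}.
\]
This is the largest maximizer of $g_k$, and it depends only on $R$ and $c$.

\begin{thm}\label{T4}
\begin{description}
\item[(a)] The ordering $n_m\le n_s\le n_e$ holds for every $R>0$ and every input if and only if $c$ is convex.
\item[(b)] Under \eqref{C}, every input in $\cE$ or $\cP$ satisfies
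\[
n_m\le n_*\le n_s\le n_e .
\]
If $c$ is convex, then also $n_e\le2n_*$.
\item[(c)] Under \eqref{C}, if $R$ is not one of the $m_k$, then $n_m=n_*=n_s$ for every sufficiently large constant Poisson rate.
\end{description}
\end{thm}

\begin{rmk}
By (c), apart from ties, $n_*$ is the only number that lies between $n_m$ and $n_s$ for all these inputs. The factor $2$ in (b) is attained by $c(k)=k$ and $R=2n-\frac12$, for which $n_*=n$ and $n_e=2n$.
\end{rmk}

\section{The Welfare Loss}

The ordering says that a monopolist admits no more customers than a planner would, but it does not measure the resulting loss. The next theorem does so. It also shows what a planner can guarantee without any information about demand.

\begin{thm}\label{T5}
Let $c$ be convex.
\begin{description}
\item[(a)] For every input in $\cG$, \quad $\displaystyle S(n_m)\ge\frac{5+2\sqrt3}{13}\,S(n_s)$.
\item[(b)] For every input in $\cE$ or $\cP$, \quad $\displaystyle S(n_*)\ge\frac23\,S(n_s)$.
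\end{description}
Neither constant can be increased, even for $c(k)=k$ and inputs in $\cB$.
\end{thm}

\section{Numerical Comparisons}

\begin{emp}
The park example of \cite{SL} has $R=400$ and $c(k)=k^2/100$, so $n_e=201$. Here $m_k=(k-1)(3k-4)/100$, which gives $m_{116}=395.6$ and $m_{117}=402.52$. Hence $n_m\le116\le n_s\le201$ for every input in $\cE$ or $\cP$, and the toll $u_{116}=267.75$ secures at least two thirds of $S(n_s)$. This explains the common value $n_m=n_s=116$ computed in \cite{SL} for $\rho=1200$.
\end{emp}

\begin{emp}\label{ex2}
Let $c(k)=k$, $R=7/4$ and $\mu=1$, so $n_e=2$. In $\cP$, formula \eqref{dSP} below gives
\[
S(2)-S(1)=\E\,\frac{\rho^2(6-\rho)}{4(1+\rho)(2+2\rho+\rho^2)} .
\]
At $\rho=0.1$, $1$ and $7$, the fraction equals $59/9724$, $1/8$ and $-49/2080$. Thus $n_s=1$ when $\Lambda$ is uniform on $\{0.1,7\}$, while $n_s=2$ for the stochastically larger rate that is uniform on $\{1,7\}$.
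\end{emp}

\begin{emp}\label{ex3}
Let $c(k)=k$ and $R=n+\frac12$, with exponential sojourn times of mean $1$. For Poisson arrivals of rate $2$, as $n\to\infty$,
\[
\theta_n=\frac{n(n-1)-4+o(1)}{n-2+o(1)}=n+1+o(1),
\]
and $x_{n+1}/x_n\to0$ by \eqref{xn}. By \eqref{dSP}, the increments of $S$ at $n$ and $n+1$ are $x_n(-\frac12+o(1))$ and $o(x_n)$. Fix a large $n$. For Poisson batches of size $n+1$ at rate $\varepsilon\to0$, the same increments are asymptotic to $\frac32\varepsilon$ and $\frac12\varepsilon$, by \eqref{rare}. Choose between the two inputs at time $0$ with odds $6\varepsilon:x_n$. For small $\varepsilon$, the resulting input in $\cE$ has $S(n-1)>S(n)<S(n+1)$.
\end{emp}

\section{Proofs of the Main Results}

We realize all thresholds on one probability space by \emph{ordered entry}. Number the servers $1,2,\dots$, and send every arriving customer to the free server with the smallest number. By induction over the customers, those sent to servers $1,\dots,n$ are exactly those admitted under threshold $n$. Thus $\xi_n\ge0$ is the admission rate of server $n$. Let $I_n(t)$ indicate that server $n$ is busy, and let $L_n=I_1+\dots+I_n$.

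\begin{lem}\label{L1}
For every input, $S(n)-S(n-1)\le\xi_nu_n$. If $c$ is convex, then also $S(n)-S(n-1)\ge M(n)-M(n-1)$.
\end{lem}

\begin{proof}
Raise the threshold from $n-1$ to $n$. The newly admitted customers are those of server $n$. Each finds $n-1$ others and obtains $u_n$. Any other admitted customer previously found some number $j\le n-2$ of others and now finds $j$ or $j+1$. This customer loses $0$ or $d_{j+1}\ge0$, and $d_{j+1}\le d_{n-1}$ if $c$ is convex. Sum over the customers, pass to long-run rates and use \eqref{dM}.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{T1}}]
For $n>n_e$ we have $u_n<0$, so $M(n)<0\le M(n_e)$. Lemma \ref{L1} gives $S(n)-S(n_e)\le\sum_{j=n_e+1}^n\xi_ju_j$. This sum is negative unless all its $\xi_j$ vanish.
\end{proof}

\begin{lem}[Wolff and Wang \cite{WW}]\label{L2}
In $\cG$, we have $\xi_1\ge\xi_2\ge\cdots$. In particular, $\lambda_n/n$ is nonincreasing.
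\end{lem}

\begin{proof}
Without changing the law of the system, give each server $n$ its own independent i.i.d.\ sequence $\sigma^n$ of sojourn times, used in order. For a set $O$ of customers, let $A(O,\sigma)$ be the number accepted by time $T$ by a single server that is offered $O$ and uses the sequence $\sigma$.

Suppose $O\subseteq O'$. By induction on $k$, the $k$th customer accepted from $O'$ comes no later than the $k$th accepted from $O$, because both stay for the same time. Hence $A(O,\sigma)\le A(O',\sigma)$.

Let $O_n$ be the set of customers who find servers $1,\dots,n-1$ busy. Then $O_{n+1}\subseteq O_n$, and the arrival epochs and $O_n$ are jointly independent of $(\sigma^n,\sigma^{n+1})$. Therefore
\[
\E A(O_{n+1},\sigma^{n+1})\le\E A(O_n,\sigma^{n+1})=\E A(O_n,\sigma^n).
\]
Divide by $T$ and let $T\to\infty$.
\end{proof}

For a process $Y$, write $\langle Y\rangle=\lim_{T\to\infty}T^{-1}\int_0^T\E Y(t)\,dt$.

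\begin{lem}\label{L3}
In $\cE$,
\begin{equation}\label{dSE}
\xi_n=\mu\langle I_n\rangle,\qquad S(n)-S(n-1)=\mu\bigl\langle I_n\,(R-m_{L_{n-1}+1})\bigr\rangle .
\end{equation}
In $\cP$,
\begin{equation}\label{dSP}
\xi_n=\mu\,\E x_n(\rho),\qquad S(n)-S(n-1)=\mu\,\E\bigl[x_n(\rho)(R-\theta_n(\rho))\bigr].
\end{equation}
For a constant load $\rho\to\infty$, both $S(n)/\mu$ and $M(n)/\mu$ tend to $g_n$.
\end{lem}

\begin{proof}
In $\cE$, let each server have an independent Poisson clock of rate $\mu$ whose rings end any service in progress. On $[0,T]$, the numbers of steps of $L_n$ from $k-1$ to $k$ and from $k$ to $k-1$ differ by at most one. The latter number has mean $k\mu\int_0^T\Pp(L_n(t)=k)\,dt$. Hence $a_n(k-1)=k\mu\langle\mathbf 1_{\{L_n=k\}}\rangle$, which gives $\lambda_n=\mu\langle L_n\rangle$ and $S(n)=\mu\langle g_{L_n}\rangle$. Since $L_n=L_{n-1}+I_n$, \eqref{dSE} follows.

In $\cP$, dominated convergence allows us to condition on $\Lambda$, so let $\rho$ be constant. Write $\pi_n(k)=\rho^k/(k!f_n)$. Poisson arrivals see time averages, so $a_n(k-1)=\Lambda\pi_n(k-1)=k\mu\pi_n(k)$. Thus $\lambda_n=\mu\ell_n$ and $S(n)=\mu\sum_k\pi_n(k)g_k$. The limits follow because $\pi_n(n)\to1$ as $\rho\to\infty$. Summation by parts gives
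\[
\ell_n=\sum_{k=1}^n\Bigl(1-\frac{f_{k-1}}{f_n}\Bigr),\qquad
S(n)=\mu\sum_{k=1}^n(R-m_k)\Bigl(1-\frac{f_{k-1}}{f_n}\Bigr).
\]
In the formulas for $n-1$, the sums may be extended to $k=n$, since the added terms vanish. Subtracting them gives \eqref{dSP} and
\begin{equation}\label{xn}
x_n=\Bigl(\frac1{f_{n-1}}-\frac1{f_n}\Bigr)\sum_{k=1}^nf_{k-1}=\frac{\rho^n}{n!\,f_{n-1}f_n}\sum_{k=1}^nf_{k-1}>0 .
\end{equation}
\end{proof}

The function $x_n$ is the load carried by server $n$, which is known to increase with $\rho$ \cite{OKH}. Averaging over $\rho$ requires a stronger fact: the kernel $x_n(\rho)$ is totally positive of order two.

\begin{pro}\label{P1}
For every $n\ge1$, both $x_{n+1}/x_n$ and $x_n$ are strictly increasing in $\rho>0$.
\end{pro}

\begin{proof}
Let $D=\rho\,d/d\rho$, $\eta_n=Dx_n/x_n$ and $\delta_n=\eta_n-\eta_{n-1}$. Since $\eta_1=1/(1+\rho)>0$, it suffices to show that $\delta_n>0$ for all $n\ge2$.

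From $df_n/d\rho=f_{n-1}$ we get $D\ell_n=\ell_n(1-x_n)$. Put $y_1=0$, and $y_n=\ell_{n-1}x_{n-1}/x_n>0$ for $n\ge2$. Then $\eta_n=1-\ell_n+y_n$ for $n\ge1$, and for $n\ge2$,
\begin{equation}\label{ode}
\delta_n=y_n-y_{n-1}-x_n,\qquad Dy_n=y_n(1-x_{n-1}-\delta_n).
\end{equation}

We argue by induction. First, $x_2/x_1=1-2/(2+2\rho+\rho^2)$, so $\delta_2>0$. Suppose that $n\ge2$ and $\delta_n>0$ on $(0,\infty)$. By \eqref{xn}, each $x_j$ is a rational function with a zero of order $j$ at $0$, so $\delta_{n+1}\to1$ as $\rho\to0$. If $\delta_{n+1}$ is not everywhere positive, it therefore has a first zero, and $D\delta_{n+1}\le0$ there.

At that zero, $y_{n+1}=y_n+x_{n+1}$ and $\eta_{n+1}=\eta_n$. Hence \eqref{ode} gives
\begin{align*}
D\delta_{n+1}
&=(y_n+x_{n+1})(1-x_n)-y_n(1-x_{n-1}-\delta_n)-x_{n+1}(1-\ell_n+y_n)\\
&=y_n\delta_n+y_n(x_{n-1}-x_n)-x_{n+1}(y_n-\ell_{n-1})\\
&=y_n\delta_n+\frac{\ell_{n-1}}{x_n}\,(x_{n-1}-x_n)(x_{n-1}-x_{n+1}).
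\end{align*}
The first term is positive. The second is nonnegative by Lemma \ref{L2}, applied with a constant rate. This contradiction completes the induction.
\end{proof}

\begin{lem}[Cap\'era\`a \cite{Cap}]\label{L4}
Let $\rho\le_{hr}\rho'$ be positive random variables. Let $w$ be bounded, continuous and strictly increasing with $w(0)=0$, and let $h$ be bounded and nondecreasing. Then
\[
\frac{\E[w(\rho)h(\rho)]}{\E w(\rho)}\le\frac{\E[w(\rho')h(\rho')]}{\E w(\rho')}.
\]
\end{lem}

\begin{proof}
It suffices to treat $h=\mathbf 1_{(t,\infty)}$. Let $H$ and $\widetilde H$ be the survival functions of $\rho$ and $\rho'$. We may assume $H(t)>0$, and then $\widetilde H(t)>0$ by \eqref{hr} with $s=0$. We have
\[
\frac{\E[w(\rho);\rho>t]}{H(t)}=w(t)+\int_t^\infty\frac{H(s)}{H(t)}\,dw(s),\qquad
\frac{\E[w(\rho);\rho\le t]}{H(t)}=\int_0^t\Bigl(\frac{H(s)}{H(t)}-1\Bigr)dw(s).
\]
By \eqref{hr}, replacing $H$ by $\widetilde H$ does not decrease the first quantity and does not increase the second. So it does not decrease the ratio of the first to their sum.
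\end{proof}

We also use two elementary facts. By Chebyshev's association inequality, reweighting a distribution on the line by a positive nondecreasing function does not decrease the mean of a nondecreasing function. Next, suppose that $F(n)-F(n-1)=\xi_n(R-z_n)$ with $\xi_n>0$, $z_1=0$, $z_n\to\infty$, and
\begin{equation}\label{crit}
z_n\le z_{n+1},\quad\text{with strict inequality whenever } z_{n+1}>0 .
\end{equation}
Since $R>0$, the function $F$ is then single-peaked at $\max\{n:z_n\le R\}$.

\begin{proof}[{\bf Proof of Theorem \ref{T2}}]
(a) In each class we show that $\xi_n>0$ and $S(n)-S(n-1)=\xi_n(R-\Theta_n)$, where $\Theta_n$ is a weighted mean of $m_1,\dots,m_n$. This gives $\Theta_1=0$, and Lemma \ref{L1} gives $\Theta_n\ge c(n-1)\to\infty$. To obtain \eqref{crit}, it is then enough to prove that $\Theta_{n+1}\ge\Theta_n$, strictly if $m_{n+1}>0$.

\emph{Inputs in $\cP$.} The representation follows from \eqref{dSP} and \eqref{xn}. The function $\theta_{n+1}$ is a mean of $\theta_n$ and $m_{n+1}$ with positive weights. By \eqref{C} and $m_1=0$, we have $\theta_{n+1}\ge\theta_n$, strictly if $m_{n+1}>0$.

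The ratio $f_k/f_{k-1}=1+\rho^k/(k!f_{k-1})$ increases with $\rho$. Thus raising $\rho$ multiplies the weights $f_{k-1}$ by factors that increase with $k$. By Chebyshev's inequality, $\theta_n$ is nondecreasing in $\rho$. Consequently,
\[
\Theta_{n+1}=\frac{\E[x_{n+1}\theta_{n+1}]}{\E x_{n+1}}\ge\frac{\E[x_{n+1}\theta_n]}{\E x_{n+1}}\ge\frac{\E[x_n\theta_n]}{\E x_n}=\Theta_n .
\]
The first inequality is strict if $m_{n+1}>0$. The second is Chebyshev's inequality for the reweighting factor $x_{n+1}/x_n$, which increases by Proposition \ref{P1}.

\emph{Inputs in $\cB$.} Call a batch epoch an overflow if some member of the batch finds servers $1,\dots,n-1$ busy. Just after an overflow, $L_{n-1}=n-1$ and $I_n=1$. The overflows are regeneration epochs for $L_{n-1}$. Between two of them, $L_{n-1}$ behaves like $(X_t)_{t<\tau}$. Here $X$ is the occupancy of the system that admits everyone, started with $n-1$ customers just after a batch epoch, and $\tau=\inf\{t:X_t\ge n\}$. From every state, the probability that $n$ batches arrive before either a departure or an overflow interrupts them, or that an overflow occurs sooner, is bounded away from zero. So the number of batches between overflows has a geometric tail bound, and $\E\tau<\infty$ by Wald's identity.

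Server $n$ is busy exactly when its clock has not rung since the latest overflow. This clock is independent of the arrivals and of $L_{n-1}$. By \eqref{dSE} and the renewal reward theorem, $\xi_n=\mu\,\E\int_0^\tau e^{-\mu t}dt/\E\tau>0$, and the representation holds with
\begin{equation}\label{index}
\Theta_n=\frac{\E\int_0^\tau e^{-\mu t}\,m_{X_t+1}\,dt}{\E\int_0^\tau e^{-\mu t}\,dt}.
\end{equation}
This ratio has the form of a Gittins index \cite{Git}.

Now add one initial customer with an independent exponential sojourn time $\zeta$. Put $Y_t=X_t+\mathbf 1_{\{t<\zeta\}}$ and $\sigma=\inf\{t:Y_t\ge n+1\}$. The pair $(Y,\sigma)$ defines $\Theta_{n+1}$, and $\sigma\ge\tau$. On $\{\sigma>\tau\}$ we have $Y_\tau=n$, so $Y$ starts afresh at the batch epoch $\tau$. With $b=\E[e^{-\mu\tau};\sigma>\tau]<1$, every function $h$ therefore satisfies
\[
(1-b)\,\E\int_0^\sigma e^{-\mu t}h(Y_t)\,dt=\E\int_0^\tau e^{-\mu t}h(Y_t)\,dt .
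\]
Taking $h(j)=m_{j+1}$ and $h=1$ shows that $\Theta_{n+1}$ is given by \eqref{index} with $Y$ in place of $X$ and the same $\tau$. Since $Y\ge X$, we get $\Theta_{n+1}\ge\Theta_n$.

If $m_{n+1}>0$, then $m_{j+2}>m_{j+1}$ for some $0\le j\le n-1$. With positive probability, $(X,Y)$ spends positive time at $(j,j+1)$ before the first batch arrives. The inequality is then strict.

(b) Apply Lemma \ref{L4} with $w=x_n$ and $h=\theta_n$. Its hypotheses hold by Proposition \ref{P1}, the bound $x_n\le x_1\le1$, and the proof of (a). Hence $\Theta_n\le\Theta_n'$ for all $n$, and $n_s'\le n_s$.

(c) Suppose $m_k>m_{k+1}$, which forces $k\ge2$. Choose $R$ strictly between these two numbers. Then $g_{k-1}>g_k<g_{k+1}$, and $c(k)\le m_{k+1}<R$ gives $k<n_e$. By Lemma \ref{L3}, $S$ satisfies the same strict inequalities for all large constant $\rho$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{T3}}]
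(a) By \eqref{dM}, $M(n)-M(n-1)=\xi_n(R-U_n)$, with $U_1=0$ and $U_n\to\infty$. The factors $d_{n-1}$, $\lambda_{n-1}$ and $1/\xi_n$ are nonnegative and nondecreasing, the last by Lemma \ref{L2}. Hence $U_{n+1}-U_n\ge d_n$. If $d_n=0$, convexity gives $c(n)=0$, and so $U_{n+1}=0$. This proves \eqref{crit}.

(b) For $n\ge2$, the function $h=x_n/\ell_{n-1}=\bigl(\sum_{j<n}x_j/x_n\bigr)^{-1}$ is at most $1$. By Proposition \ref{P1}, both $h$ and $w=\ell_{n-1}$ are strictly increasing in $\rho$. Lemma \ref{L4} gives $\xi_n/\lambda_{n-1}\le\xi_n'/\lambda_{n-1}'$, so $\lambda_n'/\lambda_n$ is nondecreasing in $n$. For $j\le n_m$ we have $0\le M(j)\le M(n_m)$, and therefore
\[
M'(j)=\frac{\lambda_j'}{\lambda_j}M(j)\le\frac{\lambda_{n_m}'}{\lambda_{n_m}}M(n_m)=M'(n_m).
\]
Thus $n_m'\ge n_m$.

(c) Choose $k\ge1$ with $d_k>d_{k+1}$. Take $R$ so large that $u_{k+2}>0$ and $d_ku_{k+2}>d_{k+1}u_k$. Let $\beta+\alpha j$ be the affine function that equals $1/u_j$ at $j=k$ and $j=k+2$. Since $1/u_{j+1}-1/u_j=d_j/(u_ju_{j+1})$, we have $\alpha>0$ and $\beta+\alpha(k+1)<1/u_{k+1}$. Also $\alpha=O(R^{-2})$, so $\beta=1/u_k-k\alpha>0$ for large $R$.

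Let $\rho=1/\varepsilon$ with probability $\alpha\varepsilon$, and $\rho=\beta\varepsilon$ otherwise. For $j\ge1$ we have $\ell_j\to j$ as $\rho\to\infty$, and $\ell_j/\rho\to1$ as $\rho\to0$. Hence $M(j)/(\mu\varepsilon)\to(\beta+\alpha j)u_j$ as $\varepsilon\to0$. This limit equals $1$ at $j=k$ and $j=k+2$, and is less than $1$ at $j=k+1$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{T4}}]
(a) If $c$ is convex, then $S-M$ is nondecreasing by Lemma \ref{L1}. For $j\le n_m$ this gives $S(n_m)-S(j)\ge M(n_m)-M(j)\ge0$. Hence $n_m\le n_s$.

Conversely, suppose $d_k>d_{k+1}$ for some $k\ge1$. Fix $R$ so large that $u_{k+2}>0$ and $d_{k+1}u_k<d_ku_{k+1}$. Consider a deterministic input of period $1$ that, under ordered entry, runs through the following steps in each period.
\begin{itemize}
\item[1.] $k$ customers enter the empty system and stay.
\item[2.] $K_1$ customers use server $k+1$ one after another, and the last one stays.
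\item[3.] $K_2$ customers use server $k+2$ one after another, and the last one stays.
\item[4.] Servers $k$ and $k+1$ are vacated. Then $K_0$ customers use server $k$ one after another, after which the system empties.
\end{itemize}
Thus $\lambda_j=j$ for $j<k$, $\lambda_k=k+K_0$ and $\lambda_{k+1}=\lambda_k+K_1$. Choose
\[
K_1=\lfloor\lambda_kd_k/u_{k+1}\rfloor+1,\qquad K_2=\lfloor\lambda_{k+1}d_{k+1}/u_{k+2}\rfloor+1 .
\]
By \eqref{dM}, $M(k)<M(k+1)<M(k+2)$. For large $K_0$ we also have $M(j)<M(k)$ for all $j<k$. Hence $n_m\ge k+2$.

The customers of step 4 find $k-1$ others under threshold $k+1$, and $k$ others under threshold $k+2$. Those of steps 1 and 2 are unaffected by this change. As $K_0\to\infty$ we have $\lambda_{k+1}/K_0\to u_k/u_{k+1}$, so
\[
\frac{S(k+2)-S(k+1)}{K_0}=\frac{K_2u_{k+2}}{K_0}-d_k\longrightarrow\frac{d_{k+1}u_k}{u_{k+1}}-d_k<0 .
\]
Since $S$ is constant from $k+2$ on, $n_s\le k+1<n_m$ for large $K_0$.

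(b) Since $m_k\ge c(k-1)$, we have $n_*\le n_e$. If $n\le n_*$, then $m_1,\dots,m_n\le R$, so $S(n)\ge S(n-1)$ by Lemma \ref{L3}. Hence $n_s\ge n_*$. If $n_*<n\le n_e$, then $0\le g_n<g_{n_*}$, and Lemma \ref{L2} gives
\[
M(n)=\frac{\lambda_n}{n}\,g_n\le\frac{\lambda_{n_*}}{n_*}\,g_n<M(n_*).
\]
Hence $n_m\le n_*$.

Now let $c$ be convex and $n=n_*$. The inequality $g_{n+1}<g_n$ says that $(n+1)d_n>u_n$. Therefore $u_{2n+1}\le u_n-(n+1)d_n<0$, and $n_e\le2n$.

(c) Here $n_*$ is the only maximizer of $g$. The claim follows from the limits in Lemma \ref{L3}, because $\{1,\dots,n_e\}$ is finite.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{T5}}]
Suppose that an integer $1\le n<n_s$ and a real number $r\ge2$ satisfy
\begin{equation}\label{tan}
\xi_{n+1}\le\frac{\lambda_n}{r-1},\qquad u_{n+1}\le\Bigl(1-\frac1r\Bigr)u_n .
\end{equation}
Put $K=n_s-n$. Convexity of $c$ gives $0\le u_{n+i}\le(1-i/r)u_n$ for $1\le i\le K$. By Lemmas \ref{L1} and \ref{L2},
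\begin{equation}\label{loss}
S(n_s)-S(n)\le\sum_{i=1}^K\xi_{n+i}u_{n+i}\le\varphi M(n)\le\varphi S(n),\qquad
\varphi=\frac{K(2r-K-1)}{2r(r-1)} .
\end{equation}

(a) By Theorem \ref{T4}(a), we may assume $n=n_m<n_s$. If $\xi_{n+1}=0$, Lemmas \ref{L1} and \ref{L2} give $S(n_s)\le S(n)$. Otherwise take $r=\lambda_{n+1}/\xi_{n+1}$, which is at least $2$ by Lemma \ref{L2}. The first condition in \eqref{tan} holds with equality, and the second says that $M(n+1)\le M(n)$.

If $K=1$, then $\varphi=1/r\le\frac12<4-2\sqrt3$. If $K\ge2$, apply the Cauchy--Schwarz inequality $(p+q)^2/r\le p^2/(r-1)+q^2$ with $p=\sqrt{K-1}$ and $q=\sqrt{K+1}-\sqrt{K-1}$. It gives
\[
\varphi=\frac K2\Bigl(\frac{K+1}{r}-\frac{K-1}{r-1}\Bigr)\le\frac{Kq^2}{2}=\frac1{1+\sqrt{1-K^{-2}}}\le4-2\sqrt3 .
\]
Thus $S(n_s)\le(5-2\sqrt3)S(n_m)$, which is (a).

(b) By Theorem \ref{T4}(b), we may assume $n=n_*<n_s$. Take $r=n+1$. Then \eqref{tan} follows from Lemma \ref{L2} and $g_{n+1}<g_n$. Since $r$ and $K$ are integers,
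\[
r(r-1)-K(2r-K-1)=(r-K)(r-K-1)\ge0 .
\]
So $\varphi\le\frac12$, and \eqref{loss} gives (b).

\emph{Sharpness.} Let batches of a bounded random size $Z$ arrive as a Poisson process of rate $\varepsilon$, with exponential sojourn times. The mean occupancy is at most $\varepsilon\E Z/\mu$, so a batch finds the system empty with probability $1-O(\varepsilon)$. Hence
\begin{equation}\label{rare}
\lim_{\varepsilon\to0}a_n(k-1)/\varepsilon=\Pp(Z\ge k)\qquad(1\le k\le n).
\end{equation}

Let $c(k)=k$. For (a), take $R=(3+\sqrt3)/2$, so $n_e=3$. Let $Z=3$ with probability $p<1/(R-1)=\sqrt3-1$, and $Z=1$ otherwise. The limits of $M(n)/\varepsilon$ for $n=1,2,3$ are $R$, $(1+p)(R-1)$ and $(1+2p)(R-2)$. The first is strictly the largest, so $n_m=1$ for small $\varepsilon$. Moreover, $S(3)/S(1)\to1+p(2R-3)/R$, and this tends to $5-2\sqrt3$ as $p\uparrow\sqrt3-1$.

For (b), take $Z=2$ and $1<R<2$, so $n_*=1$. Then $S(2)/S(1)\to(2R-1)/R$, and this tends to $\frac32$ as $R\uparrow2$.
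\end{proof}

\section{Conclusions and Extensions}

With a convex cost, the ordering of the three thresholds in the observable infinite-server queue holds for every input with long-run rates. For Poisson arrivals with an uncertain rate, single-peakedness and monotonicity hold as well, with rates compared in the hazard rate order. Two questions are not settled here.

\begin{itemize}
\item[1.] The proof of $n_m\le n_*$ works throughout $\cG$, but we have proved $n_*\le n_s$ only in $\cE$ and $\cP$. It would be useful to know which sojourn time distributions give the second inequality for every arrival process.
\item[2.] The examples showing that Theorem \ref{T5} is sharp use batches. The best constants within $\cP$, or for a known Poisson rate, may be larger.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{AR} S.~P. Anderson and R.~Renault, Efficiency and surplus bounds in Cournot competition, \emph{J. Econom. Theory} 113 (2003), 253--264.
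\bibitem{Cap} P.~Cap\'era\`a, Tail ordering and asymptotic efficiency of rank tests, \emph{Ann. Statist.} 16 (1988), 470--478.
\bibitem{CH} Y.~Chen and J.~J. Hasenbein, Knowledge, congestion, and economics: parameter uncertainty in Naor's model, \emph{Queueing Syst.} 96 (2020), 83--99.
\bibitem{Git} J.~C. Gittins, Bandit processes and dynamic allocation indices, \emph{J. Roy. Statist. Soc. Ser. B} 41 (1979), 148--177.
\bibitem{HH} R.~Hassin and M.~Haviv, \emph{To Queue or Not to Queue: Equilibrium Behavior in Queueing Systems}, Kluwer, 2003.
\bibitem{HS} R.~Hassin and R.~I. Snitkovsky, Social and monopoly optimization in observable queues, \emph{Oper. Res.} 68 (2020), 1178--1198.
\bibitem{Knudsen} N.~C. Knudsen, Individual and social optimization in a multiserver queue with a general cost-benefit structure, \emph{Econometrica} 40 (1972), 515--528.
\bibitem{Naor} P.~Naor, The regulation of queue size by levying tolls, \emph{Econometrica} 37 (1969), 15--24.
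\bibitem{OKH} K.~B. \"Oner, G.~P. Kiesm\"uller and G.~J. van Houtum, Monotonicity and supermodularity results for the Erlang loss system, \emph{Oper. Res. Lett.} 37 (2009), 265--268.
\bibitem{Sev} B.~A. Sevast'yanov, An ergodic theorem for Markov processes and its application to telephone systems with refusals, \emph{Theory Probab. Appl.} 2 (1957), 104--112.
\bibitem{SL} Y.~Su and J.~Li, Equilibrium, social welfare, and revenue in an infinite-server queue, arXiv:2212.03576 (2022).
\bibitem{WW} R.~W. Wolff and C.-L. Wang, On the convexity of loss probabilities, \emph{J. Appl. Probab.} 39 (2002), 402--406.
\bibitem{Yechiali} U.~Yechiali, Customers' optimal joining rules for the $GI/M/s$ queue, \emph{Management Sci.} 18 (1972), 434--443.
\end{thebibliography}

\end{document}
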